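\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[text={440pt,575pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title[Refitted Sparsifiers Need Quadratically Many Edges]{Refitted Sparsifiers of Laplacian-Constrained Gaussian and H\"usler--Reiss Graphical Models Need Quadratically Many Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph Laplacians are the precision matrices of Laplacian-constrained Gaussian graphical models and of totally positive H\"usler--Reiss models. A recent method simplifies a dense estimate in either family by computing a spectral sparsifier and then refitting the edge weights by maximum likelihood. Its spectral and variogram guarantees concern the matrix before the refit. We ask whether the edges can be chosen so that these guarantees still hold afterwards, and show that they cannot. In dimension $d$, a refitted model needs $\Theta(d^2)$ edges in the worst case to approximate the dense estimate within any fixed factor, either spectrally or in the variogram. Without the refit, $O(d)$ edges suffice. For sparsifiers with $\eta(d-1)$ edges and the twice-Ramanujan guarantee, we prove that the worst-case distortion after refitting is $\Theta(d/\eta)$. We also construct models in which, for every such sparsifier with $\eta=o(d)$, the refit moves an extremal correlation from nearly one to nearly zero.
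\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes the dependence in a random vector by a graph, and it is easiest to interpret when that graph is sparse. In two families of such models the parameter is a weighted graph Laplacian. One is the \emph{Laplacian-constrained Gaussian graphical model} (LCGGM) of graph signal processing \citep{Egilmez2017}. The other is the \emph{H\"usler--Reiss graphical model} for extremes \citep{EH2020} under extremal total positivity \citep{REZ2023}. Both are estimated by the same convex program, whose solution often has many edges.

\citet{EAR2026b} reduce the number of edges in three steps. They compute the dense estimate $L$, replace it by a spectral sparsifier $\widetilde L$, and maximize the likelihood again on the edges of $\widetilde L$. They show that $\widetilde L$ is close to $L$ in log-likelihood and in every variogram entry. The estimator returned, however, is the refitted matrix. It inherits the lower bound on the training log-likelihood, since refitting can only increase that quantity. Nothing similar is automatic for the spectrum or the variogram.

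In this paper we ask how many edges a subgraph needs if its \emph{refit} is to approximate $L$. Unlike in ordinary sparsification, only the edges can be chosen, and the likelihood then determines their weights. The answer is of the same order as the number of all pairs. For a distortion factor $\Lambda$ in dimension $d$, the worst-case number of edges lies between $cd^2/\Lambda^4$ and $Cd^2/\Lambda$ (Theorem~\ref{thm:size}). The lower bound holds even if one only asks that no variogram entry grow by more than a factor $\Lambda$ (Theorem~\ref{thm:any}). For the three-step estimator with $\eta(d-1)$ edges, we prove a distortion bound of order $d/\eta$ and show that no better order follows from the guarantee of the sparsifier. On some inputs, every sparsifier with that guarantee leads to distortion at least $c\sqrt{d/\eta}$ (Theorems~\ref{thm:upper} and~\ref{thm:admissible}).

\subsection*{Related work.}
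Spectral sparsifiers originate with \citet{ST2004}, and \citet{BSS2012} showed that linearly many edges suffice. There are also sparsifiers that preserve effective resistances \citep{DKW2015,Chu2018} or determinants \citep{DPPR2017}. In all of these works the weights may be chosen freely. The closest result to ours is Corollary~3.5 of \citet{EAR2026a}, for full-rank totally positive Gaussian models. It bounds the likelihood gained by refitting from below, in terms of a Kullback--Leibler divergence between the refit and the sparsifier. Our upper bound is an optimality argument of a similar kind. We know of no earlier lower bounds for refitted sparsifiers, and these are our main contribution.

We use the description of the Laplacian maximum likelihood estimator by effective resistances \citep{PO2019,REZ2023}, a sign-constrained form of covariance selection \citep{Dempster1972}. The same program is dual to a minimum-volume enclosing ellipsoid problem. Small coresets approximate the volume of such an ellipsoid \citep{KY2005,BMV2023}, whereas our question concerns its shape; see Section~\ref{sec:discussion}.

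\section{Preliminaries}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Graphs, Resistances, and Spectral Sparsification}

For a pair $e=uv$ in a set $V$ of $d$ vertices, let $b_e$ be the difference of the unit vectors at $u$ and $v$. A Laplacian is a matrix $K=\sum_e w_eb_eb_e^\top$ with $w_e\ge0$. An edge is \emph{active} if $w_e>0$, and $K$ is \emph{connected} if its active edges connect $V$. We write $\deg_K(v)=K_{vv}$. For connected $K$, the \emph{effective resistance} of $e=uv$ is $R_K(e)=R_K(u,v)=b_e^\top K^+b_e$.

We use the following standard facts \citep[Chapters~2 and~4]{LP2016}. The function $R_K$ is a metric, obeys the series and parallel laws, and decreases when $K$ increases in the Loewner order $\preceq$. It is at most the energy of any unit flow from $u$ to $v$ (Thomson's principle), and at least $(\phi_u-\phi_v)^2/\phi^\top K\phi$ for any nonconstant $\phi$ (Dirichlet's principle). Since $w_eR_K(e)$ is the probability that $e$ lies in the weighted random spanning tree,
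\begin{equation}\label{eq:foster}
\sum_{e\subseteq U}w_eR_K(e)\le|U|-1\qquad(\emptyset\ne U\subseteq V),
\end{equation}
with equality for $U=V$. To \emph{ground} $K$ at a vertex $o$ is to delete the row and column of $o$. The inverse $g_K$ of the grounded matrix has nonnegative entries, and
\begin{equation}\label{eq:green}
2g_K(u,v)=R_K(o,u)+R_K(o,v)-R_K(u,v).
\end{equation}

\begin{theorem}[\citealp{BSS2012}]\label{thm:bss}
For every connected Laplacian $L$ on $d$ vertices and every $\eta>1$, there is a Laplacian $\widetilde L$ supported on at most $\lceil\eta(d-1)\rceil$ active edges of $L$ such that
\begin{equation}\label{eq:bss}
L\preceq\widetilde L\preceq\kappa(\eta)L,\qquad
\kappa(\eta):=\Bigl(\frac{\sqrt\eta+1}{\sqrt\eta-1}\Bigr)^2.
\end{equation}
\end{theorem}

\subsection{The Two Models and the Refit}

An LCGGM is a centered Gaussian distribution on $\one^\perp$ whose precision matrix is a connected Laplacian $K$. An extremally totally positive H\"usler--Reiss distribution is also parameterized by a connected Laplacian $K$. Its \emph{variogram} is $R_K$, and its \emph{extremal correlations} are
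\begin{equation}\label{eq:chi}
\chi_K(u,v)=2-2\Phi\bigl(\tfrac12\sqrt{R_K(u,v)}\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function.

In both models the dense estimate $L$ maximizes
\[
\ell(K;D)=\log\Det K-\tr(KD)
\]
over connected Laplacians. Here $\Det$ is the product of the nonzero eigenvalues, and $D$ is a sample covariance or its variogram-based analog. Let $G$ be the graph of active edges of $L$, and put $\Gamma:=R_L$.

A \emph{support} is a connected spanning subgraph $H$ of $G$, and $|H|$ is its number of edges. The \emph{refit} $K_H$ is the maximizer of $\ell(\cdot\,;D)$ over connected Laplacians supported on $H$. We call $H$ \emph{$\eta$-admissible} if $|H|\le\lceil\eta(d-1)\rceil$ and $H$ carries a Laplacian $\widetilde L$ satisfying \eqref{eq:bss}. Algorithm~1 of \citet{EAR2026b} returns $K_H$ for an $\eta$-admissible $H$.

We have $\partial\ell/\partial w_e=R_K(e)-b_e^\top Db_e$, so optimality of $L$ gives $b_e^\top Db_e=\Gamma_e>0$ for $e\in G$. Hence $K_H$ exists, is unique by strict concavity, and is characterized by
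\begin{equation}\label{eq:kkt}
R_{K_H}(e)\le\Gamma_e\quad\text{for all }e\in H,\qquad\text{with equality if $e$ is active in }K_H.
\end{equation}
In particular $K_H$ depends on the data only through $L$, and rescaling $L$ rescales $K_H$ by the same factor. Every connected Laplacian $L$ is a dense estimate, namely for $D=L^+$.

\section{Laplacian-Constrained Gaussian Graphical Models}\label{sec:lcggm}

We begin with what remains of the spectral guarantee after the refit. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:upper}
Let $\eta>1$, let $H$ be $\eta$-admissible, and set $J:=(d-1)/(\eta-\sqrt\eta)$. Then
\begin{equation}\label{eq:distortion}
\Lambda^{-1}L\preceq K_H\preceq\Lambda L
\end{equation}
holds with $\Lambda=(1+\sqrt J+J)/(1-\eta^{-1/2})$. For $2\le\eta\le d$, this is at most $Cd/\eta$.
\end{theorem}

Unlike \eqref{eq:bss}, this bound grows with the dimension. A simple example shows that refitting is a real obstacle to sparsification.

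\begin{theorem}\label{thm:cone}
Let $\varepsilon\in(0,1)$ and $d\ge3$. Let $L$ be the Laplacian of the complete graph in which the edges at one vertex $o$ have weight $1$ and all other edges have weight $\sqrt\varepsilon/(d-1)$. If $(1-\varepsilon)L\preceq K_H\preceq(1+\varepsilon)L$, then
\[
|H|\ge(1-12\sqrt\varepsilon)\binom{d-1}{2}.
\]
\end{theorem}

A sparsifier makes up for deleted edges by increasing the weights of those it keeps. In this example the refit cannot do so. Most edges at $o$ must stay active, and then \eqref{eq:kkt} fixes the covariance of $X_u-X_o$ and $X_v-X_o$ for most retained edges $uv$. That covariance is of order $1/d$, and positive dependence forces the weight of $uv$ to be equally small.

The example concerns small errors only. The next theorem shows that tolerating a large constant error does not change the order of the edge count. Let $m(d,\Lambda)$ be the least $m$ such that every connected Laplacian on $d$ vertices has a support $H$ with $|H|\le m$ that satisfies \eqref{eq:distortion}.

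\begin{theorem}\label{thm:size}
For $d\ge2$ and $1\le\Lambda\le d$,
\[
\frac{c\,d^2}{\Lambda^4}\le m(d,\Lambda)\le\frac{C\,d^2}{\Lambda}.
\]
In particular, $m(d,\Lambda)=\Theta(d^2)$ for every fixed $\Lambda$.
\end{theorem}

\section{H\"usler--Reiss Graphical Models}\label{sec:hr}

For extremes the quantity of interest is the variogram. The bound \eqref{eq:distortion} implies $\Lambda^{-1}\Gamma\le R_{K_H}\le\Lambda\Gamma$ entrywise, so the upper bounds of Section~\ref{sec:lcggm} carry over. Preserving the variogram is a weaker requirement than \eqref{eq:distortion}, but even one side of it needs quadratically many edges.

\begin{theorem}\label{thm:any}
For all $d\ge2$ and $\Lambda\ge1$, there is a connected Laplacian $L$ on $d$ vertices such that every support $H$ with $R_{K_H}\le\Lambda\Gamma$ entrywise has $|H|\ge cd^2/\Lambda^4$.
\end{theorem}

Thus any rule that selects $O(d)$ edges of the dense estimate and refits them must, on some input, inflate a variogram entry by a factor $\Omega(d^{1/4})$. This includes thresholding, stepwise deletion and exhaustive search. For the supports of spectral sparsifiers we obtain more.

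\begin{theorem}\label{thm:admissible}
Let $2\le\eta\le d$.
\begin{enumerate}
\item[(i)] There are a connected Laplacian $L$ on $d$ vertices and vertices $s\ne t$ such that every $\eta$-admissible $H$ satisfies $R_{K_H}(s,t)\ge c\sqrt{d/\eta}\;\Gamma_{st}$.
\item[(ii)] There are a connected Laplacian $L$ on $d$ vertices, vertices $s\ne t$ and an $\eta$-admissible $H$ such that $R_{K_H}(s,t)\ge c\,(d/\eta)\,\Gamma_{st}$.
\end{enumerate}
\end{theorem}

By (ii), the order $d/\eta$ in Theorem~\ref{thm:upper} is optimal, both spectrally and for the variogram. Part (i) has the following consequence for tail dependence.

\begin{corollary}\label{cor:chi}
Let $\eta_d\ge2$ with $\eta_d=o(d)$. There are connected Laplacians $L_d$ on $d$ vertices and pairs $s,t$ such that $\chi_{L_d}(s,t)\to1$, while $\chi_{K_H}(s,t)\to0$ uniformly over all $\eta_d$-admissible supports $H$.
\end{corollary}

These results use one construction, in which many identical blocks lie in parallel between $s$ and $t$. Each block has a dense core, is held together by six long paths, and reaches $t$ through one weak edge. A refit that thins the core must increase the total effective resistance across the six paths. By \eqref{eq:kkt} the paths then gain weight, which lowers the resistance through the block. The weak edge can no longer attain its prescribed effective resistance, and becomes inactive, unless the resistance between $s$ and $t$ has already grown by a large factor.

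\section{Discussion}\label{sec:discussion}

We have shown that the guarantees of \citet{EAR2026b} for the spectrum and the variogram of a sparsifier do not extend to its refit, however the edges are selected. If these guarantees matter, the refit should be restricted to matrices satisfying the same Loewner bounds as $\widetilde L$. That program is convex and has $\widetilde L$ as a feasible point, so it also keeps the bound on the training log-likelihood.

The results have a geometric reading. By \eqref{eq:kkt} and John's optimality conditions, $\mathcal E_H=\{x\in\one^\perp:x^\top K_H^+x\le1\}$ is the minimum-volume ellipsoid containing the points $\pm b_e/\sqrt{\Gamma_e}$, $e\in H$. For the graphs of Theorem~\ref{thm:any}, the inclusion $\mathcal E_G\subseteq\sqrt\Lambda\,\mathcal E_H$ requires $cd^2/\Lambda^4$ points. Quadratically many points are therefore needed even to determine this ellipsoid up to a constant dilation.

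Several points remain open. We have not determined the exponent of $\Lambda$ in Theorem~\ref{thm:size}. For the best admissible support, our bounds $\sqrt{d/\eta}$ and $d/\eta$ differ, and Theorem~\ref{thm:admissible}(ii) does not say which support a particular implementation of Theorem~\ref{thm:bss} returns. The lower bounds of Section~\ref{sec:hr} use that $H$ is a subgraph of $G$, whereas Theorem~\ref{thm:cone} covers all graphs on $V$. Finally, the constants in Section~\ref{sec:hr} are very small. Those results are asymptotic worst-case statements and do not conflict with the good empirical performance reported by \citet{EAR2026b}.

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $K=K_H$ is a refit with weights $w_e$, and $w_e^L$ are the weights of $L$.

\subsection{Electrical Lemmas}

\begin{lemma}\label{lem:triangle}
Ground at $o$. If $ou$, $ov$ and $uv$ are active in $K$, then
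\[
w_{uv}\le\deg_K(v)\,\frac{g_L(u,v)}{g_L(u,u)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:green} and \eqref{eq:kkt}, $g_K$ and $g_L$ agree at $(u,u)$ and at $(u,v)$. The function $g_K(u,\cdot)$ is nonnegative and harmonic at $v$. Hence
$\deg_K(v)g_K(u,v)=\sum_{j\ne o,v}w_{vj}g_K(u,j)\ge w_{uv}g_K(u,u)$.
\end{proof}

A \emph{$k$-thread} is a path in $G$ with $k\ge3$ edges of equal $L$-weight, whose interior vertices have no other neighbors. Its \emph{length} under a weighting is the sum of the reciprocal weights of its edges.

\begin{lemma}\label{lem:thread}
Consider a $k$-thread with ends $u,v$ and length $\rho_L$ under $L$. All its edges $e$ have the same value of $\Gamma_e$, and the following hold.
\begin{enumerate}
\item[(a)] Each of its edges satisfies $w_e\le\frac{k}{k-1}w_e^L$.
\item[(b)] If all its edges are active in $K$, then its length $\rho_K$ under $K$ satisfies
\[
(k-1)\rho_K+R_K(u,v)=(k-1)\rho_L+\Gamma_{uv}.
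\]
\item[(c)] If one of its edges $e$ is inactive in $K$, then $R_K(e)\ge(k-1)\Gamma_e$.
\item[(d)] If $H$ is $\eta$-admissible and $k-1>\kappa(\eta)$, then all its edges are active in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a connected weighting in which the thread is active and has length $\rho$. Let $\rho'\in(0,\infty]$ be the resistance between $u$ and $v$ after the thread is removed. By the series and parallel laws, a subpath of length $r$ has effective resistance $r-r^2/(\rho+\rho')$ between its ends. If the $k$ weights are equal, this gives
\begin{equation}\label{eq:thread}
k^2R(e)=(k-1)\rho+R(u,v)
\end{equation}
for every edge $e$ of the thread. In particular $\Gamma_e$ is constant along the thread, and $\Gamma_e\ge(k-1)/(kw_e^L)$. For active $e$ we have $w_e\Gamma_e=w_eR_K(e)\le1$, which proves (a).

Two edges of lengths $r,r'$ have $r+r'<\rho+\rho'$, so their effective resistances agree only if $r=r'$. In case (b), the $K$-weights are therefore equal by \eqref{eq:kkt}. Comparing \eqref{eq:thread} for $K$ and $L$ proves (b).

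Let $e$ be inactive in some connected Laplacian $K'$ supported on $G$. Each other edge $f$ of the thread is then an active bridge separating the ends of $e$, so $R_{K'}(e)\ge\sum_{f\ne e}R_{K'}(f)$. Taking $K'=K$ and using \eqref{eq:kkt} gives (c). Taking $K'=\widetilde L$ from \eqref{eq:bss} would give $\Gamma_e\ge(k-1)\Gamma_e/\kappa(\eta)$, which is false in case (d). So in that case $H$ contains the thread, and (c) together with \eqref{eq:kkt} shows that all its edges are active.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lcggm}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\theta=\eta^{-1/2}$, and rescale $\widetilde L$ so that $(1-\theta)^2L\preceq\widetilde L\preceq(1+\theta)^2L$. By \eqref{eq:kkt} and \eqref{eq:foster},
\[
\tr(KL^+)=d-1,\qquad\tr(\widetilde LK^+)\le\tr(\widetilde LL^+).
\]
Choose a basis of $\one^\perp$ in which the form $L$ is the identity and the form $K$ is $\diag(\lambda_i)$. Write the diagonal entries of $\widetilde L$ in this basis as $a_i^2$, with $|a_i-1|\le\theta$. The two relations become $\sum_i\lambda_i=d-1$ and $\sum_ia_i^2/\lambda_i\le\sum_ia_i^2$. Adding them and subtracting $2\sum_ia_i$ gives
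\[
\sum_ia_i\Bigl(\frac{\lambda_i}{a_i}+\frac{a_i}{\lambda_i}-2\Bigr)\le\sum_i(1-a_i)^2\le(d-1)\theta^2.
\]
Every summand on the left is nonnegative. Hence $x=\lambda_i/a_i$ satisfies $x+x^{-1}-2\le(d-1)\theta^2/(1-\theta)=J$, and so
\[
\max\{x,x^{-1}\}\le1+J/2+\sqrt{J+J^2/4}\le1+\sqrt J+J.
\]
Since $\max\{a_i,a_i^{-1}\}\le(1-\theta)^{-1}$, all $\lambda_i$ lie in $[\Lambda^{-1},\Lambda]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Let $n=d-1$ and $\beta=\sqrt\varepsilon$. We may assume $\beta<1/12$. Write $L_o,K_o$ for the matrices grounded at $o$. Then
\[
L_o=(1+\beta)I-\tfrac\beta n\one\one^\top,\qquad
g_L=\tfrac1{1+\beta}\bigl(I+\tfrac\beta n\one\one^\top\bigr).
\]
The hypothesis gives $\|K_o-L_o\|_{\mathrm{op}}\le2\varepsilon$, and $\deg_K(v)\le(1+\beta)^2\le4$ for $v\ne o$. The entries of $K_o\one$ are the weights $w_{ov}$, and $L_o\one=\one$. Thus $\sum_v(w_{ov}-1)^2\le4\varepsilon^2n$. At most $4\varepsilon^2n$ vertices therefore have $w_{ov}=0$, and the edges meeting them have total weight at most $16\varepsilon^2n$.

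The edges not containing $o$ have total weight
\[
\tfrac12\bigl(\tr K_o-\one^\top K_o\one\bigr)\ge\tfrac12\bigl(\beta(n-1)-4\varepsilon n\bigr).
\]
Hence the edges $uv$ for which $ou$ and $ov$ are active have total weight at least
\[
\tfrac12\bigl(\beta(n-1)-5\varepsilon n\bigr)\ge\tfrac12\beta(n-1)(1-10\beta).
\]
By Lemma~\ref{lem:triangle}, each of them has weight at most $(1+\beta)^2\beta/n$. So at least $\binom n2(1-10\beta)(1+\beta)^{-2}\ge\binom n2(1-12\beta)$ of them are active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The lower bound follows from Theorem~\ref{thm:any}, proved below, because \eqref{eq:distortion} implies $R_K\le\Lambda\Gamma$. For the upper bound, let $C\ge2$ be the constant of Theorem~\ref{thm:upper} and put $\eta=Cd/\Lambda\ge2$. If $\eta\le d$, apply Theorems~\ref{thm:bss} and~\ref{thm:upper}. Otherwise take $H=G$, so that $K_H=L$. In both cases $|H|\le\eta d$.
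\end{proof}

\subsection{Proofs for Section~\ref{sec:hr}}

Fix the absolute constants
\[
\gamma=10^{-4},\qquad h_+=1+\frac3\gamma,\qquad h_-=1+\frac5\gamma,\qquad
\mu=\frac{3\sqrt3-5}{3h_--\sqrt3\,h_+},\qquad
\nu=\frac{\mu}{(3+\mu h_+)^2},
\]
and $k_0=\lceil12/(\nu\gamma)\rceil$. Then $\mu,\nu\in(0,1)$ and $k_0>10^5$. The value of $\mu$ is chosen so that
\begin{equation}\label{eq:tuning}
5+3\mu h_-=\sqrt3\,(3+\mu h_+).
\end{equation}
For integers $n\ge k\ge k_0$, put
\[
\rho=\frac2{3\mu n},\qquad r_0=\frac{2\rho}3,\qquad\delta=\frac1{2k_0k}.
\]
A \emph{block} is built on five vertices $o,x,y,s,z$ and two further sets $A,B$ of $n$ vertices each. It has three parts.
\begin{itemize}
\item The \emph{core} consists of \emph{spokes} $ov$ of weight $3$ for $v\in A\cup B$, and \emph{cross edges} $uv$ of weight $1/n$ for $u\in A$, $v\in B$.
\item The \emph{probes} are $k_0$-threads of length $1/\gamma$, one from $x$ to each vertex of $A$ and one from $y$ to each vertex of $B$.
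\item The \emph{arms} are six $k$-threads of length $\rho$, one from each of $s,z$ to each of $o,x,y$.
\end{itemize}
Take $N\ge1$ blocks that share $s$ and are otherwise disjoint. Join the vertex $z$ of each block to a common new vertex $t$ by an edge of weight $\delta/r_0$, called its \emph{link}. The result has $N(2k_0n+6k-2)+2\le3k_0Nn$ vertices. For $d\ge3k_0Nn$, attach leaves to $t$ until there are exactly $d$ vertices. The leaves affect no resistance between other vertices. Denote the resulting Laplacian by $L(N,n,k)$.

In the next three lemmas, $L=L(N,n,k)$ and \emph{all arm edges are assumed to be active in $K$}. Each block is then connected on its own, because it meets the rest of the graph only at $s$ and $z$. We write $R^0_K$ and $R^0_L$ for resistances computed in a given block alone, without its link. By symmetry, $R^0_L(s,z)=r_0$. We identify an arm $a$ with its pair of ends and set
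\[
F(K):=\sum_{\text{arms }a}R^0_K(a).
\]
Call a block \emph{sparse} if at most $n^2/(8k_0)$ of its cross edges are active in $K$.

\begin{lemma}\label{lem:core}
Every sparse block satisfies $F(K)\ge F(L)+6\rho/k_0$.
\end{lemma}

\begin{proof}
For $v\in A\cup B$, let $p_v=w_{ov}$, and let $q_v$ be the total $K$-weight of the cross edges at $v$. Under $L$ these quantities equal $3$ and $1$. Put
\[
\psi_v:=\frac{(p_v+q_v-4)^2+(q_v-1)^2}{2(1+p_v+q_v)}.
\]

\emph{Step 1 (the total core weight).} In $L$, replace each probe by one edge of weight $\gamma$. Each $v\in A\cup B$ then has degree $4+\gamma$. Dirichlet's principle, with the indicator of $v$ and with $b_{uv}$, gives $\Gamma_{ov}\ge1/(4+\gamma)$ for spokes and $\Gamma_{uv}\ge2/(4+\gamma+1/n)$ for cross edges. By \eqref{eq:foster} and \eqref{eq:kkt}, the sum of $w_e\Gamma_e$ over the core is at most $2n$. Since $\sum_v(p_v+q_v)$ counts spokes once and cross edges twice,
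\begin{equation}\label{eq:degree}
\sum_v(p_v+q_v)\le8n+2\gamma n+2.
\end{equation}

\emph{Step 2 (a sparse core is irregular).} We claim that
\begin{equation}\label{eq:irregular}
\sum_v\psi_v\ge\frac n{1152}.
\end{equation}
Call $v$ \emph{good} if $|p_v+q_v-4|\le1$ and $|q_v-1|\le\frac12$, and \emph{bad} otherwise. If the first condition fails, then $|p_v+q_v-4|\ge(1+p_v+q_v)/6$. If only the second fails, then $|q_v-1|\ge(1+p_v+q_v)/12$. So every bad vertex has $\psi_v\ge(1+q_v)/288$.

Suppose that \eqref{eq:irregular} fails. Then $\sum_{v\text{ bad}}(1+q_v)<n/4$, and the cross edges with two good ends have total weight at least
\[
\sum_{u\in A\text{ good}}q_u-\sum_{v\in B\text{ bad}}q_v
\ge\frac n2-\sum_{v\text{ bad}}(1+q_v)>\frac n4.
\]
Let $uv$ be an active cross edge with good ends $u\in A$ and $v\in B$. Both spokes are active, since good vertices have spoke weight at least $\frac32$. By Lemma~\ref{lem:thread}(a), $\deg_K(v)\le5+2k_0\gamma\le k_0$. Ground the whole graph at $o$. Then $g_L(u,u)=\Gamma_{ou}\ge\frac15$. Under $L$, a unit current from $u$ to $o$ sends the same amount $3g_L(u,v)$ through each of the $n$ spokes of $B$, so $g_L(u,v)\le1/(3n)$. Lemma~\ref{lem:triangle} gives $w_{uv}\le2k_0/n$. Hence more than $n^2/(8k_0)$ cross edges are active, a contradiction.

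\emph{Step 3 (the effect at $x$ and $y$).} Let $K'$ be the weighting of the block that agrees with $K$ on the core and with $L$ on the probes and arms. By Lemma~\ref{lem:thread}(a), $K\preceq\frac{k_0}{k_0-1}K'$ on the block. Since $F(K')\le6\rho$, it follows that
\begin{equation}\label{eq:hybrid}
F(K)\ge F(K')-6\rho/k_0.
\end{equation}
In $L$ and $K'$, replace every thread by a single edge of the same length, and ground at $o$. Let $S$ and $S'$ be the grounded Laplacians of the core together with the probes, under $L$ and $K'$ respectively. Let $M$ and $M'$ be their Schur complements onto $\{x,y\}$. Write $\zeta_1,\zeta_2$ for the columns of
\[
Z=\begin{pmatrix}1+4/\gamma&-1/\gamma\\-1/\gamma&1+4/\gamma\end{pmatrix}.
\]
Let $\phi_1$ equal $1$ on $A$, $0$ on $B$ and $\zeta_1$ on $(x,y)$. Let $\phi_2$ equal $0$ on $A$, $1$ on $B$ and $\zeta_2$ on $(x,y)$. Let $f_i$ be the restriction of $S'\phi_i$ to $U=A\cup B$. Then
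\[
f_1(v)=p_v+q_v-4\quad(v\in A),\qquad f_1(v)=1-q_v\quad(v\in B),
\]
and the same holds for $f_2$ with $A$ and $B$ exchanged. Completing the square gives
\[
\zeta_i^\top M'\zeta_i=\phi_i^\top S'\phi_i-f_i^\top(S'_{UU})^{-1}f_i.
\]
The vectors $S\phi_i$ vanish on $U$, so $\zeta_i^\top M\zeta_i=\phi_i^\top S\phi_i$. Evaluating $S\phi_i$ at $x$ and $y$ also gives
\begin{equation}\label{eq:MZ}
MZ=n\begin{pmatrix}4&-1\\-1&4\end{pmatrix}.
\end{equation}
By diagonal dominance, $0\prec S'_{UU}\preceq2\diag(1+p_v+q_v)$. Moreover $\sum_i\phi_i^\top(S-S')\phi_i=8n-\sum_v(p_v+q_v)$, because $S$ and $S'$ differ only on the core. Using \eqref{eq:degree}, \eqref{eq:irregular} and $n\ge1/\gamma$, we obtain
\begin{equation}\label{eq:gap}
\tr\bigl(Z^2(M-M')\bigr)\ge8n-\sum_v(p_v+q_v)+\sum_v\psi_v
\ge\frac n{1152}-4\gamma n\ge\gamma n.
\end{equation}

\emph{Step 4 (the effect on the arms).} Eliminating $s$ and $z$ turns the six arms into a triangle on $o,x,y$ with weights $2/(3\rho)=\mu n$. Its grounded Laplacian is
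\[
Q=\mu n\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
If the six arm weights of $K'$ are multiplied by $\tau$, the grounded determinant of the block becomes a constant multiple of $\tau^2\det(M'+\tau Q)$. Its logarithmic derivative at $\tau=1$ is
\[
F(K')/\rho=2+\tr\bigl(Q(M'+Q)^{-1}\bigr).
\]
The same identity holds for $L$ and $M$. For positive definite $X,Y$ we have $X^{-1}-Y^{-1}\succeq Y^{-1}(Y-X)Y^{-1}$. Therefore
\[
\frac{F(K')-F(L)}\rho\ge\tr\bigl(W(M-M')\bigr),\qquad W:=(M+Q)^{-1}Q(M+Q)^{-1}.
\]
The vectors $(1,1)$ and $(1,-1)$ are eigenvectors of $Z$, $Q$ and $M$. The eigenvalues are $h_+,h_-$ for $Z$, and $\mu n,3\mu n$ for $Q$, and by \eqref{eq:MZ} they are $3n/h_+,5n/h_-$ for $M$. By \eqref{eq:tuning}, the eigenvalues of $W$ are
\[
\frac{\mu h_+^2}{n(3+\mu h_+)^2}=\frac\nu nh_+^2,\qquad
\frac{3\mu h_-^2}{n(5+3\mu h_-)^2}=\frac\nu nh_-^2.
\]
Thus $W=(\nu/n)Z^2$, and \eqref{eq:gap} yields $F(K')-F(L)\ge\nu\gamma\rho\ge12\rho/k_0$. Together with \eqref{eq:hybrid}, this proves the lemma.
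\end{proof}

\begin{lemma}\label{lem:arms}
Every block satisfies $R^0_K(s,z)\le(1+2/k)r_0$. Every sparse block satisfies $R_K(s,z)\le(1-2\delta)r_0$.
\end{lemma}

\begin{proof}
Let $\rho_a$ be the length of arm $a$ under $K$. Send one third of a unit flow from $s$ to $z$ through each of $o,x,y$. Thomson's principle and Lemma~\ref{lem:thread}(b) give
\begin{equation}\label{eq:thomson}
R^0_K(s,z)\le\frac19\sum_a\rho_a=r_0+\frac1{9(k-1)}\sum_a\bigl(\Gamma_a-R_K(a)\bigr).
\end{equation}
The first claim follows from $\Gamma_a\le\rho$.

Under $K$, the rest of the graph acts on the block as one edge $sz$ of some weight $\omega\ge0$. By the Sherman--Morrison formula, every pair $a$ in the block satisfies
\[
R^0_K(a)-R_K(a)=\frac{\omega\,T_a^2}{1+\omega R^0_K(s,z)},
\]
where $T_a$ is the potential difference across $a$ when a unit current flows from $s$ to $z$ in the block alone. By the maximum principle, $|T_a|\le|T_{sz}|$. Hence $R_K(a)\ge R^0_K(a)-\xi$, where $\xi:=R^0_K(s,z)-R_K(s,z)\ge0$. Also $\Gamma_a\le R^0_L(a)$. For a sparse block, \eqref{eq:thomson} and Lemma~\ref{lem:core} now give
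\[
R_K(s,z)\le r_0-\xi+\frac{F(L)-F(K)+6\xi}{9(k-1)}
\le r_0-\frac{6\rho}{9k_0k}=(1-2\delta)r_0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:links}
With $c_*:=1/(128k_0^2)$,
\[
\frac{R_K(s,t)}{\Gamma_{st}}\ge c_*N\min\Bigl\{\frac1{k^2},\frac{n^2}{|H|}\Bigr\}.
\]
If all blocks are sparse, the left side is at least $c_*N/k^2$.
\end{lemma}

\begin{proof}
Rescale $L$ and $K$ so that $r_0=1$. By the series and parallel laws,
\[
\Gamma_{st}=\frac{1+1/\delta}N\le\frac2{N\delta},\qquad
\Gamma_{zt}\ge\frac1{1+\delta}\ge1-\delta\quad\text{for every link }zt.
\]
If $R_K(s,t)\ge\delta$, the ratio is at least $N\delta^2/2\ge c_*N/k^2$, and we are done. Assume therefore that $R_K(s,t)<\delta$.

Consider a block whose link is active, with weight $w$. By \eqref{eq:kkt} and the triangle inequality,
\[
R_K(s,z)\ge\Gamma_{zt}-R_K(s,t)>1-2\delta,
\]
so the block is not sparse, by Lemma~\ref{lem:arms}. Since $K$ is connected, some link is active, and the second claim follows.

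Let $X$ be the $K$-resistance between $s$ and $t$ through the other blocks. We have $w\le1/\Gamma_{zt}\le2$ and $1/R_K(s,t)\le1/X+w$. Hence $1/X\ge1/\delta-2\ge k$. The parallel law for the link, together with Lemma~\ref{lem:arms}, gives
\[
w=\frac1{\Gamma_{zt}}-\frac1{R^0_K(s,z)+X}\le1+\delta-\frac1{1+3/k}\le\frac4k.
\]
At most $8k_0|H|/n^2$ blocks are not sparse. The links separate $s$ from $t$, so $1/R_K(s,t)$ is at most their total weight, which is at most $32k_0|H|/(kn^2)$. Therefore
\[
\frac{R_K(s,t)}{\Gamma_{st}}\ge\frac{kn^2}{32k_0|H|}\cdot\frac{N\delta}2=\frac{c_*Nn^2}{|H|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Put
\[
k=\max\{k_0,\lceil\Lambda\rceil+2\},\qquad
N=\lfloor\Lambda k^2/c_*\rfloor+1,\qquad
n=\lfloor d/(3k_0N)\rfloor.
\]
Then $k\le C\Lambda$ and $N\le C\Lambda^3$. If $n<k$, then $d\le C\Lambda^4$, and the claim holds for any $L$ because $|H|\ge d-1$.

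Otherwise take $L=L(N,n,k)$ and suppose that $R_K\le\Lambda\Gamma$. Since $k-1>\Lambda$, Lemma~\ref{lem:thread}(c) shows that all arm edges are active. Since $c_*N/k^2>\Lambda$, Lemma~\ref{lem:links} forces $c_*Nn^2/|H|\le\Lambda$. With $n\ge d/(6k_0N)$, this gives $|H|\ge cd^2/(N\Lambda)\ge cd^2/\Lambda^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admissible}]
If $d/\eta$ is below a large absolute constant, both claims hold for a tree, after decreasing $c$. Assume that it is above this constant. In both parts we take $L=L(N,n,k_0)$ with $N=\lfloor d/(3k_0n)\rfloor$. As $\kappa(\eta)\le\kappa(2)<34$, Lemma~\ref{lem:thread}(d) shows that all arm edges are active whenever $H$ is $\eta$-admissible.

(i) Let $n=\lceil\sqrt{\eta d}\,\rceil$. Then $n\ge k_0$ and $N\ge c\sqrt{d/\eta}$. Every admissible $H$ has $|H|\le\eta d\le n^2$, so Lemma~\ref{lem:links} gives $R_K(s,t)/\Gamma_{st}\ge c_*N/k_0^2$.

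(ii) Let $n=\lceil24k_0\eta\rceil$, so that $N\ge cd/\eta$. Apply Theorem~\ref{thm:bss} to each core separately, and keep all other edges with their weights. The resulting Laplacian satisfies \eqref{eq:bss}. Let $H$ be its graph. Each block has $n':=2k_0n+6k_0-2$ vertices other than $s$. Together with its link, it contributes at most $\lceil2\eta n\rceil+n'+3\le\eta n'$ edges to $H$. Each leaf contributes one edge. Hence $|H|\le\eta(d-2)$, and $H$ is $\eta$-admissible. Each core keeps at most $3\eta n\le n^2/(8k_0)$ edges, so all blocks are sparse. Lemma~\ref{lem:links} again gives $R_K(s,t)/\Gamma_{st}\ge c_*N/k_0^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
Rescale the Laplacian of Theorem~\ref{thm:admissible}(i) so that $\Gamma_{st}=(d/\eta_d)^{-1/4}$, which tends to $0$. Every admissible $H$ then has $R_{K_H}(s,t)\ge c(d/\eta_d)^{1/4}$, which tends to infinity. The claim follows from \eqref{eq:chi}.
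\end{proof}

\end{document}
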